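# A Short Proof of the Ge–Ma Landscape Theorem for Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to decompose a tensor is to maximize the associated polynomial over the unit sphere by local search. Ge and Ma studied this objective for a random over-complete fourth-order tensor with $n$ components in dimension $d$. They showed that exactly $2n$ local maxima have value noticeably above that of a random guess, and that these approximate the components. Their proof bounds a Kac–Rice integral through a long analysis of conditioned random determinants.

We give a short proof that does no counting. One Gaussian comparison shows that a point can substantially beat the random guess only by correlating with some component. The second-order optimality condition, tested on that component, then forces a local maximum into a small cap, where the objective is strongly concave. The argument covers all ranks $d\le n=o(d^2)$ and removes the logarithmic factors from the error bound.

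## 1 Introduction

Local search often solves non-convex problems that are hard in the worst case. One explanation is that on typical instances, all local optima of reasonable quality are close to the desired solutions. Tensor decomposition is a basic test of this explanation.

Let $a_1,\dots,a_n$ be independent $\mathcal N(0,\mathrm{Id}_d)$ vectors. Given $T=\sum_i a_i^{\otimes4}$, one tries to find the directions $\bar a_i=a_i/\|a_i\|$ by solving
$$
\max_{\|x\|=1}\ f(x)=\langle T,x^{\otimes4}\rangle=\sum_{i=1}^n\langle a_i,x\rangle^4 .
$$
A random unit vector has expected value $3n$, while $f(\bar a_i)$ is about $d^2$ when $n\ll d^2$.

For orthogonal components, the landscape was analyzed in [GHJY15]. In the over-complete regime $n\gg d$, Anandkumar, Ge and Janzamin [AGJ15] treated neighborhoods of the components. Ge and Ma [GM17] then described all local maxima whose value is slightly above $3n$. Later work considers incoherent tight frames [QZL+19], and a different objective for which the guarantee begins a polylogarithmic factor above the observed random-guess level [KKP21]. These results do not imply the theorem of Ge and Ma, and we know of no proof of it other than their Kac–Rice argument.

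**Main results.** We give a new proof of the following theorem.

**Theorem 1.1** (Ge and Ma). *Fix $\varepsilon,\zeta\in(0,1/3)$ and let $d^{1+\varepsilon}<n<d^{2-\varepsilon}$. With high probability, $f$ has exactly $2n$ local maxima in*
$$L=\{x\in S^{d-1}:f(x)\ge3(1+\zeta)n\}.$$
*Each has value $(1\pm o(1))d^2$ and lies within $O(\sqrt{n/d^3})$ of one of $\pm\bar a_1,\dots,\pm\bar a_n$.*

Their strongest version [GM17, Theorem 3.1] lowers the threshold to $3n+\gamma\sqrt{nd}$, for $\beta d\log^2d\le n\le d^2/\log^{O(1)}d$ and universal constants $\beta,\gamma$. Theorem 3.1 below proves that version for all $d\le n=o(d^2)$, with error $O(\sqrt{n/d^3})$ in place of $\widetilde O(\sqrt{n/d^3})$.

We measure the distance to $\bar a_i$, as in [GM17, Theorem 5.1]. The headline statements there write $a_i/\sqrt d$, which has to be read as $\bar a_i$. Indeed, every unit vector is at distance at least $\big|\|a_i\|/\sqrt d-1\big|$ from $a_i/\sqrt d$. This is typically of order $d^{-1/2}$, which exceeds $\widetilde O(\sqrt{n/d^3})$ when $n<d^{2-\varepsilon}$. Adding this unavoidable term to our error gives the bound for $a_i/\sqrt d$.

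**Our techniques.** Let $A$ be the matrix with rows $a_i^\top$. The main probabilistic input is that, simultaneously for all unit $x$, the vector $Ax$ splits into two parts. One part has the moments of a typical Gaussian vector, and the other has length at most $(1+o(1))\sqrt d$. This decomposition drives both the global and the local analysis. We need no Kac–Rice formula, determinant estimate, restricted isometry property or fixed point theorem. The only results quoted are the four standard facts in Appendix A.

Several ingredients have precedents.

- The division into local and global regions, the use of concavity near the components, and the idea of testing the Hessian on the most correlated component are all in [GM17]. The last occurs inside their Kac–Rice estimate (Lemma 4.6).
- Kileel, Klock and Pereira [KKP21] apply such a test deterministically to their objective. Claim 2.1 is the analogue of their Proposition 3.
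- The decomposition of $Ax$ comes from the Chevet–Gordon comparison usually used to bound $\|A\|$ [Gor85]. It is a finite-sample relative of the Wasserstein radius bound of Montanari and Zhou [MZ22]; see also [BM22].
- The weighted covariance matrix in Appendix B, and the truncation of its weights, are familiar from phase retrieval [CLS15, CC17].

What we add is the observation that these tools give an upper bound on the value and a lower bound on the curvature whose terms of order $n$ cancel exactly. This makes counting unnecessary.

**Organization.** Section 2 records the optimality conditions. Section 3 reduces the theorem to a global and a local statement, which are proved in Sections 4 and 5. Both are deterministic consequences of one event, whose probability is bounded in Appendix B.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_p$ for the $\ell_p$ norm. For a unit vector $x$, let $P_x=\mathrm{Id}-xx^\top$. The vector $z_{-k}$ is $z$ with its $k$-th coordinate removed. Note that $f(x)=\|Ax\|_4^4$.

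Throughout, $n=n(d)$ satisfies $d\le n=o(d^2)$, and $d$ is sufficiently large. Every $o(1)$ term is deterministic and uniform over the points and indices involved. We put
$$\Delta=\sqrt{nd},\qquad\text{so that}\qquad d\le\Delta\le n .$$

### 2.1 Gradient, Hessian, and local maxima on the sphere

Define
$$H(x)=\sum_{i=1}^n\langle a_i,x\rangle^2a_ia_i^\top .$$
Then $x^\top H(x)x=f(x)$, and the gradient on the sphere is $\operatorname{grad}f(x)=4P_xH(x)x$. For orthogonal unit vectors $x,v$, the function $\varphi(\theta)=f(x\cos\theta+v\sin\theta)$ satisfies
$$
\varphi'(0)=\langle\operatorname{grad}f(x),v\rangle,\qquad
\varphi''(0)=12\,v^\top H(x)v-4f(x).\tag{2.1}
$$

Let $\mathcal M_f$ be the set of $x\in S^{d-1}$ at which $\varphi'(0)=0$ and $\varphi''(0)\le0$ for every such $v$. This is the set counted in [GM17], and it contains every local maximum.

**Claim 2.1.** *If $x\in\mathcal M_f$, then every unit vector $u$ satisfies*
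$$3\,u^\top H(x)u\le\big(1+2\langle u,x\rangle^2\big)f(x).$$

*Proof.* The gradient vanishes, so $H(x)x=f(x)x$. By (2.1), the eigenvalues of $H(x)$ on $x^\perp$ are at most $f(x)/3$. Hence $3H(x)\preceq f(x)(\mathrm{Id}+2xx^\top)$. ∎

## 3 Proof Overview

We prove the following strengthening of Theorem 1.1. For a universal constant $\gamma$, fixed in Section 4, let
$$L_1=\{x\in S^{d-1}:f(x)\ge3n+\gamma\sqrt{nd}\}.$$

**Theorem 3.1** (main). *Let $d\le n=o(d^2)$. With probability $1-e^{-\Omega(d^{1/3})}$, the set $\mathcal M_f\cap L_1$ consists of exactly $2n$ points $\pm x_1^*,\dots,\pm x_n^*$. All of them are strict local maxima, and for every $k$,*
$$\|x_k^*-\bar a_k\|\le160\sqrt{n/d^3},\qquad f(x_k^*)=(1\pm o(1))d^2 .$$

**Local vs. global analysis.** The local region is the union of the $2n$ caps $\pm\mathcal C_k$, where
$$\mathcal C_k=\{x\in S^{d-1}:\langle x,\bar a_k\rangle\ge\sqrt{0.9}\}.$$

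To see why no other point of $L_1$ is a local maximum, let $a_k$ be the component most correlated with $x$, and put $B=\|a_k\|^2\langle a_k,x\rangle^2$. Up to errors $O(\Delta)$, we will show that
$$f(x)-3n\le1.05\,B$$
at every point, while at a local maximum
$$3B\le\big(1+2\langle\bar a_k,x\rangle^2\big)\big(f(x)-3n\big).$$
On $L_1$ the excess $f(x)-3n$ dominates the errors, so $\langle\bar a_k,x\rangle^2$ must be close to $1$.

**Concentration properties of the components.** A standard Gaussian has fourth moment $3$ and sixth moment $15$. A typical Gaussian vector in $\mathbb R^n$ therefore lies in the compact convex set
$$K=\{z\in\mathbb R^n:\ \|z\|_4^4\le3n+\Delta,\ \ \|z\|_6^6\le16n\}.$$
Let $G_0$ be the event that the following four statements hold for all $x\in S^{d-1}$ and $k\in[n]$:
$$\big|\|a_k\|-\sqrt d\big|\le d^{1/4},\tag{3.1}$$
$$Ax=z+h\quad\text{for some } z\in K \text{ and } \|h\|\le\sqrt d+d^{1/4},\tag{3.2}$$
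$$\sum_{i\ne k}\langle a_i,\bar a_k\rangle^2\langle a_i,x\rangle^2\ge n\big(1+2\langle\bar a_k,x\rangle^2\big)-90\Delta,\tag{3.3}$$
$$\|\operatorname{grad}f(\bar a_k)\|\le64\Delta.\tag{3.4}$$

The global and local statements are as follows.

**Theorem 3.2.** *There is a universal constant $\gamma$ such that, on $G_0$, every point of $\mathcal M_f\cap L_1$ lies in one of the caps $\pm\mathcal C_k$.*

**Theorem 3.3.** *On $G_0$, the $2n$ caps are disjoint, and each $\mathcal C_k$ contains exactly one critical point $x_k^*$. This point is a strict local maximum, with $\|x_k^*-\bar a_k\|\le160\sqrt{n/d^3}$ and $f(x_k^*)=(1\pm o(1))d^2$.*

**Proof of the main theorem.** The remaining ingredient is proved in Appendix B.

**Lemma 3.4.** $\Pr[G_0]\ge1-e^{-\Omega(d^{1/3})}$.

*Proof of Theorems 3.1 and 1.1.* Assume $G_0$. Since $f$ is even, Theorem 3.3 gives $2n$ distinct strict local maxima $\pm x_k^*$. They lie in $L_1$ because $3n+\gamma\Delta=o(d^2)$. By Theorem 3.2 and uniqueness within each cap, $\mathcal M_f\cap L_1$ has no other point. This proves Theorem 3.1.

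In the setting of Theorem 1.1, we have $\gamma\Delta\le3\zeta n$ for large $d$, so $L\subseteq L_1$. The $2n$ maxima lie in $L$ because $3(1+\zeta)n=o(d^2)$. ∎

## 4 Excluding Local Maxima Far From the Components

In this section we prove Theorem 3.2. We first bound the excess of $f$ over $3n$ by the largest correlation.

**Lemma 4.1.** *There is a universal constant $C_0$ such that the following holds on $G_0$. If $x\in S^{d-1}$ and $k$ maximizes $|\langle a_k,x\rangle|$, then*
$$f(x)-3n\le1.05\,\|a_k\|^2\langle a_k,x\rangle^2+C_0\Delta .$$

*Proof.* Write $\alpha=Ax=z+h$ as in (3.2). For each $i$,
$$\alpha_i^4\le z_i^4+4\cdot60^3\,|z_i|^3|h_i|+1.04\,\alpha_i^2h_i^2 .$$
Indeed, if $|\alpha_i|\le60|z_i|$, the first two terms suffice by the mean value theorem. Otherwise $|h_i|\ge\frac{59}{60}|\alpha_i|$, and the last term suffices.

Summing over $i$ and applying Cauchy–Schwarz gives
$$f(x)\le\|z\|_4^4+4\cdot60^3\,\|z\|_6^3\|h\|+1.04\,\alpha_k^2\|h\|^2 .$$
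Here $\|z\|_4^4\le3n+\Delta$ and $\|z\|_6^3\|h\|\le4\sqrt n\cdot2\sqrt d=8\Delta$. Finally, (3.1) and (3.2) give $1.04\|h\|^2\le1.05\|a_k\|^2$ for large $d$. ∎

*Proof of Theorem 3.2.* Set $\gamma=20(3C_0+270)$. Let $x\in\mathcal M_f\cap L_1$, choose $k$ as in Lemma 4.1, and write
$$\rho=\langle\bar a_k,x\rangle,\qquad B=\|a_k\|^2\langle a_k,x\rangle^2,\qquad R=f(x)-3n\ge\gamma\Delta .$$
The $k$-th term of $\bar a_k^\top H(x)\bar a_k$ equals $B$, and (3.3) bounds the sum of the other terms from below. Claim 2.1 with $u=\bar a_k$ therefore gives
$$(1+2\rho^2)f(x)\ge3B+3n(1+2\rho^2)-270\Delta .$$
Subtract $3n(1+2\rho^2)$ from both sides. By Lemma 4.1 and $3\ge2.85\cdot1.05$,
$$(1+2\rho^2)R\ \ge\ 3B-270\Delta\ \ge\ 2.85R-(3C_0+270)\Delta\ \ge\ 2.8R .$$
Since $R>0$, we conclude that $\rho^2\ge0.9$. ∎

## 5 Local Maxima Inside the Caps

In this section we assume $G_0$ and prove Theorem 3.3. Every $z\in K$ satisfies
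$$\|z\|_\infty\le\|z\|_4\le(4n)^{1/4}=o(\sqrt d).$$
Since $\|h\|_4\le\|h\|$, property (3.2) gives
$$\|Av\|_4\le(1+o(1))\sqrt d\qquad\text{for all }v\in S^{d-1}.\tag{5.1}$$

Inside $\mathcal C_k$, the $k$-th coordinate uses up most of the length of $h$. Little is left for the other coordinates, and this yields concavity.

**Lemma 5.1.** *Let $x\in\mathcal C_k$ and $\alpha=Ax$. Then*
$$\|\alpha_{-k}\|_4^2\le(0.1+o(1))d.\tag{5.2}$$
*Moreover, the second derivative of $f$ at $x$ along any unit-speed great circle is at most $-0.8d^2$.*

*Proof.* By (3.1), $\alpha_k^2\ge(0.9-o(1))d$. Write $\alpha=z+h$ as in (3.2). Since $|z_k|=o(\sqrt d)$, we also have $h_k^2\ge(0.9-o(1))d$, and hence $\|h_{-k}\|^2\le(0.1+o(1))d$. Now (5.2) follows from $\|\alpha_{-k}\|_4\le\|z\|_4+\|h_{-k}\|$.

Let $v\perp x$ be a unit vector. Then $\langle\bar a_k,v\rangle^2\le1-\langle\bar a_k,x\rangle^2\le0.1$. We separate the $k$-th term of $v^\top H(x)v$ and apply Cauchy–Schwarz to the rest. By (5.1) and (5.2),
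$$v^\top H(x)v\le0.1\|a_k\|^4+\|\alpha_{-k}\|_4^2\,\|Av\|_4^2\le(0.2+o(1))d^2 .$$
Also $f(x)\ge\alpha_k^4\ge(0.81-o(1))d^2$. By (2.1), the second derivative is at most $(2.4-3.24+o(1))d^2\le-0.8d^2$. ∎

*Proof of Theorem 3.3.* If $x\in\pm\mathcal C_k$ and $j\ne k$, then (5.2) gives $\langle a_j,x\rangle^2\le(0.1+o(1))d$, so $x\notin\pm\mathcal C_j$. Opposite caps do not meet either. Hence the $2n$ caps are disjoint.

The shorter great-circle arc between two points of $\mathcal C_k$ stays in $\mathcal C_k$, and $f$ is strictly concave along it by Lemma 5.1. Its derivative cannot vanish at both ends, so $\mathcal C_k$ contains at most one critical point.

Let $x_k^*$ maximize $f$ over the compact set $\mathcal C_k$, and let $\theta$ be its angle to $\bar a_k$. Taylor's theorem along the arc from $\bar a_k$, together with (3.4) and Lemma 5.1, gives
$$0\le f(x_k^*)-f(\bar a_k)\le64\Delta\,\theta-0.4d^2\theta^2 .$$
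Therefore
$$\|x_k^*-\bar a_k\|\le\theta\le160\Delta/d^2=160\sqrt{n/d^3}=o(1).$$
In particular, $x_k^*$ is interior to the cap. It is thus a local maximum on the sphere, and it is strict by Lemma 5.1.

Finally, $f(x_k^*)\ge f(\bar a_k)\ge\|a_k\|^4\ge(1-o(1))d^2$, and (5.1) gives the matching upper bound. ∎

## 6 Conclusion

The theorem of Ge and Ma follows from one decomposition of the vectors $Ax$ and one test of the Hessian. The leading terms cancel in this test, so the threshold $3n+\gamma\sqrt{nd}$ reflects only the size of the fluctuations. Below the threshold, those fluctuations are comparable to the excess $f(x)-3n$, and the argument does not decide whether spurious local maxima occur there.

## A Toolbox

**Fact A.1** (Gaussian concentration [BLM13, Theorem 5.6]). *Let $g$ be a standard Gaussian vector, let $F$ be $1$-Lipschitz, and let $t\ge0$. Each of the events $F(g)\ge\mathbb EF(g)+t$ and $F(g)\le\mathbb EF(g)-t$ has probability at most $e^{-t^2/2}$.*

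**Fact A.2** (Sudakov–Fernique [Vit00], [Cha05, Theorem 1.2]). *Let $X_s,Y_s$ be centered Gaussian processes with continuous paths on a compact metric space, and let $\psi$ be a continuous deterministic function. If $\mathbb E(X_s-X_{s'})^2\le\mathbb E(Y_s-Y_{s'})^2$ for all $s,s'$, then*
$$\mathbb E\max_s\big(X_s-\psi(s)\big)\le\mathbb E\max_s\big(Y_s-\psi(s)\big).$$

This form follows from the one for finite index sets by monotone convergence.

**Fact A.3** (Bernstein [BLM13, Theorem 2.10]). *Let $X_1,\dots,X_m$ be independent, with $\sum_i\mathbb E|X_i|^p\le\frac{p!}{2}Vb^{p-2}$ for all integers $p\ge2$. Then for $t>0$,*
$$\Pr\Big[\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge\sqrt{2Vt}+bt\Big]\le2e^{-t}.$$

**Fact A.4** (Nets [Ver12, Lemmas 5.2 and 5.4]). *There is a set $N\subset S^{d-1}$ with $|N|\le9^d$ such that $\|M\|\le2\max_{x\in N}|x^\top Mx|$ for every symmetric $d\times d$ matrix $M$.*

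## B Missing Proofs in Section 3

We prove Lemma 3.4. Since $n\le d^2$, a union bound reduces the task to showing that, for fixed $k$, each property fails with probability at most $e^{-\Omega(d^{1/3})}$. Below, $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ are standard Gaussian vectors, independent of each other and of $A$.

**Proof of (3.1).** Apply Fact A.1 to $\|a_k\|$, whose mean is $\sqrt d-O(1)$. ∎

**Proof of (3.2).** We must bound $D(A)=\max_{\|x\|=1}\operatorname{dist}(Ax,K)$.

By Chebyshev's inequality, $\Pr[g\notin K]=O(1/d)\le1/2$. Let $\mu=\mathbb E\operatorname{dist}(g,K)$. Fact A.1 gives
$$\tfrac12\le\Pr[\operatorname{dist}(g,K)=0]\le e^{-\mu^2/2},$$
so $\mu\le2$.

Since $K$ is compact and convex, the distance to it has the dual form
$$\operatorname{dist}(w,K)=\max_{\|y\|\le1}\big(\langle w,y\rangle-\psi(y)\big),\qquad\psi(y)=\max_{z\in K}\langle z,y\rangle .$$
For $\|x\|=1$ and $\|y\|\le1$, consider the processes
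$$X_{x,y}=\langle Ax,y\rangle,\qquad Y_{x,y}=\langle g,y\rangle+\langle g',x\rangle .$$
Their increments satisfy
$$
\begin{aligned}
\mathbb E(X_{x,y}-X_{x',y'})^2&=\|y-y'\|^2+\langle y,y'\rangle\|x-x'\|^2\\
&\le\|y-y'\|^2+\|x-x'\|^2=\mathbb E(Y_{x,y}-Y_{x',y'})^2 .
\end{aligned}
$$
Fact A.2 therefore gives
$$\mathbb ED(A)\le\mathbb E\operatorname{dist}(g,K)+\mathbb E\|g'\|\le2+\sqrt d .$$
The function $D$ is $1$-Lipschitz in the Frobenius norm. By Fact A.1, $D(A)\le\sqrt d+d^{1/4}$ except with probability $e^{-\Omega(\sqrt d)}$. ∎

For the last two properties, we condition on $a_k$ and write $u=\bar a_k$ and $\xi_i=\langle a_i,u\rangle$ for $i\ne k$. The $\xi_i$ are independent standard Gaussians, and they are independent of the vectors $P_ua_i$.

**Proof of (3.3).** Let $\tau=\sqrt{n/d}$, so that $\tau d=n/\tau=\Delta$. The left side of (3.3) is at least $x^\top Wx$, where
$$W=\sum_{i\ne k}\min(\xi_i^2,\tau)\,a_ia_i^\top .$$
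Fix a unit vector $x$. Put $\eta_i=\langle a_i,x\rangle$ and $X_i=\min(\xi_i^2,\tau)\eta_i^2$, so that $x^\top Wx=\sum_{i\ne k}X_i$. Hölder's inequality gives $\mathbb E[\xi_i^4\eta_i^{2p}]\le(2p+3)!!$. Hence for $p\ge2$,
$$\mathbb EX_i^p\le\tau^{p-2}(2p+3)!!\le\frac{p!}{2}\cdot105\cdot(3\tau)^{p-2}.$$
The last step is an equality at $p=2$, and it follows by induction from $2p+5\le3(p+1)$.

Apply Fact A.3 with $V=105n$, $b=3\tau$ and $t=3d$. Except with probability $2e^{-3d}$,
$$|x^\top(W-\mathbb EW)x|\le(\sqrt{630}+9)\Delta\le35\Delta .$$
By Fact A.4, $\|W-\mathbb EW\|\le70\Delta$ except with probability $2(9e^{-3})^d=e^{-\Omega(d)}$.

For the mean, the inequality $\min(s,\tau)\ge s-s^2/\tau$ for $s\ge0$ gives
$$\mathbb EX_i\ge\mathbb E[\xi_i^2\eta_i^2]-\mathbb E[\xi_i^4\eta_i^2]/\tau\ge1+2\langle u,x\rangle^2-15/\tau .$$
On the event $\|W-\mathbb EW\|\le70\Delta$, every unit $x$ thus satisfies
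$$x^\top Wx\ge(n-1)\big(1+2\langle u,x\rangle^2\big)-85\Delta\ge n\big(1+2\langle u,x\rangle^2\big)-90\Delta .$$
This is (3.3). ∎

**Proof of (3.4).** Since $P_ua_k=0$, we have $\operatorname{grad}f(u)=4\sum_{i\ne k}\xi_i^3P_ua_i$. Given $\xi=(\xi_i)_{i\ne k}$, this vector is distributed as $4\|\xi\|_6^3P_ug'$.

The norm $\|\cdot\|_6$ is $1$-Lipschitz, and $\mathbb E\|\xi\|_6\le(15n)^{1/6}$. By Fact A.1, both $\|\xi\|_6\le2n^{1/6}$ and $\|g'\|\le2\sqrt d$ hold except with probability $e^{-\Omega(d^{1/3})}$. In that case the gradient has norm at most $4\cdot8\sqrt n\cdot2\sqrt d=64\Delta$. ∎
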